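# Convergence of Multiplicative Weights in Perfect Information Games Is Undecidable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite game of perfect information is solved by one pass of backward induction. Chhablani, Sullins and Kash showed that a round of multiplicative weights update (MWU) on its normal form also takes linear time. We show that the long-run behavior of this algorithm cannot be predicted. There is one fixed game tree, with no chance moves and at most two decision nodes per player, on which it is undecidable from the rational payoffs whether MWU converges. It is also undecidable whether its iterates approach the set of Nash equilibria. This holds from the uniform start, for every learning rate in $(0,1]$, and also for counterfactual regret minimization (CFR) with Hedge. The construction uses payoff ties, and we complement it with two convergence theorems. In two-player games where every tie for the mover is also a tie for the opponent, the Nash gap of the last iterate vanishes, both for MWU at any learning rate and for standard CFR. With sampled feedback and generic payoffs, MWU converges almost surely for any number of players.

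## KEYWORDS

Extensive form games; Perfect information; Multiplicative weights update; Last iterate convergence; Undecidability

## 1 INTRODUCTION

Extensive form games (EFGs) with perfect information are the simplest model of sequential interaction. Even here, little is known about regret minimization outside the zero-sum case. Chhablani, Sullins and Kash [4] approached this problem with EINR, a linear time implementation of MWU on the exponentially large normal form. In their experiments the last iterate converged, in tic-tac-toe even with a learning rate of $10^5$. This raises the question of when it converges in general.

There is good reason to expect that it always does. The values of the actions at a node depend only on play below that node. Play above the node only changes the speed of learning there. So the last movers should settle first, then their predecessors, and so on up the tree. The mutual dependence that makes MWU cycle in matching pennies appears to be missing.

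We show that learning speeds alone supply enough feedback for arbitrary computation. A player learns at a speed given by the counterfactual reach probability, which omits that player's own moves. Two players at the bottom of the tree therefore learn at different speeds, and the ratio reveals how they play at the top. A subgame with three leaves turns this ratio into a payoff, which then drives learning at the top.

Our contributions are as follows.

1. We realize a delayed Lotka–Volterra system with an arbitrary interaction matrix inside a perfect information game, with an error that stays bounded for all time (Lemma 1).
2. We give a system of this kind that simulates a universal machine even when every rate is wrong by a constant factor (Lemmas 2 and 3).
3. We prove our main result: on one fixed perfect information tree, convergence of MWU to Nash equilibrium is undecidable, and the convergence time has no computable bound (Theorem 1 and Corollary 1).
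4. We prove last iterate guarantees at every learning rate for two-player games without one-sided ties, and for generic games with any number of players under sampled feedback (Theorems 2 and 3).

### 1.1 Related Work

Classical results on learning in perfect information games are positive. Cressman and Schlag [5] show that interior trajectories of the continuous-time replicator dynamic converge to Nash equilibrium in generic games. Hart [8] and Jehiel and Samet [11] obtain the backward induction outcome from mutation and exploration, respectively. Theorem 2 is a discrete-time relative of the result in [5] that allows arbitrary step sizes and shared ties. In contrast, MWU in normal form games can diverge when the game is zero-sum [2] and can be chaotic in congestion games [16]. Last iterate guarantees for zero-sum EFGs with imperfect information typically modify the algorithm, for example through optimism [6, 12].

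The closest negative results concern unrestricted normal form games. Andrade, Frongillo and Piliouras [1] prove that the replicator dynamic is Turing complete, by way of Lotka–Volterra systems, and leave discrete-time MWU open. Hirota [10] constructs a finite game in which the basin of a strict equilibrium has noncomputable probability, including under discrete-time MWU. Those constructions can write the desired interactions into a payoff matrix. The normal form of a perfect information game offers no such freedom, and Lemma 1 is what overcomes this obstacle.

Our machine draws on several known ideas. Gamarnik and Katz [7] simulate counter machines by an exact reflection problem driven by a cyclic clock. Our clock is an expanding three-cycle of the kind studied by May and Leonard [14]. Updating one register while another is held goes back at least to Branicky [3], and computing with piecewise linear networks to Siegelmann and Sontag [17]. The additional requirement here is tolerance to errors that never vanish.

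## 2 BACKGROUND

### 2.1 Perfect Information Games

**Definition 1.** *A perfect information game is a finite rooted tree. Each internal node belongs to a player or to chance, and chance uses fixed positive probabilities. Each leaf $z$ gives each player $i$ a payoff $u_i(z)\in[-1,1]$.*

We write $\emptyset$ for the root and $ha$ for the child of $h$ reached by action $a$. Let $\sigma^t$ be the behavior strategy profile in round $t=0,1,\dots$. The probability of reaching $h$ is $\pi^t(h)$. The counterfactual reach $\pi^t_{-i}(h)$ is the same product with the moves of $i$ omitted.

Let $U_i^t(h)$ be the expected payoff of $i$ from $h$, and let $\mathrm{BR}_i^t(h)$ be its maximum over the strategies of $i$. The *Nash gap* is
$$\mathrm{gap}(\sigma^t)=\max_i\big(\mathrm{BR}_i^t(\emptyset)-U_i^t(\emptyset)\big).$$
Unless marked otherwise, norms are maximum norms or the induced operator norms. We write $y_+=\max(y,0)$, coordinatewise for vectors.

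### 2.2 Learning Algorithms

**Definition 2** ([4]). *EINR with learning rate $\eta>0$ plays $\sigma^t(a|h)\propto V_i^t(ha)$ at each node $h$ of player $i$, where*
$$
V_i^t(h)=\begin{cases}
\exp\big(\eta\,u_i(h)\sum_{s<t}\pi^s_{-i}(h)\big) & \text{if $h$ is a leaf},\\
\text{the average of } V_i^t(ha) \text{ over } a & \text{if $h$ belongs to $i$},\\
\prod_a V_i^t(ha) & \text{otherwise.}
\end{cases}\tag{1}
$$

By induction, $V_i^t(h)$ is the average, over the pure strategies of $i$ below $h$, of the exponential of $\eta$ times their cumulative counterfactual payoff. Theorem 1 of [4] states that $\sigma^t$ is the behavior profile of Hedge run on the normal form from uniform weights.

CFR [18] instead uses the cumulative counterfactual values $C_i^t(h)=\sum_{s<t}\pi^s_{-i}(h)U_i^s(h)$. *Hedge-CFR* plays $\sigma^t(a|h)\propto\exp(\eta C_i^t(ha))$. *Standard CFR* uses regret matching [9]. It plays $\sigma^t(a|h)\propto(C_i^t(ha)-C_i^t(h))_+$, and plays uniformly if all these numbers are zero. All updates are simultaneous.

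## 3 COMPUTATION IN PERFECT INFORMATION GAMES

Throughout this section, all players use EINR or all use Hedge-CFR, with $\eta\in(0,1]$. The four lemmas are proved in the appendix.

### 3.1 Chain Games

Fix $K$ *species*, rational numbers $b_k$ and $A_{kj}$, nonnegative rationals $H'_k$, and small rationals $\beta,\gamma>0$. Put $J=2K+2$ and $\alpha_k=|b_k|+\sum_j|A_{kj}|$.

**Definition 3.** *In a chain game an observer moves first. It is followed in a fixed order by $4K$ players, four of each species. Each of these players either stops, which ends the game, or continues. If all continue, a dummy player at the hub chooses among $J$ subgames: $2K+1$ sensors and one starter.*

*Each species is split into two pairs, and two additional players form a reference pair. Every pair has its own sensor. There the first member stops or goes, and if it goes, the second member stops or goes. Both members receive $-J\gamma$ if both go. Whenever the first member goes, a player of species $k$ outside the pair receives*

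- *$J\gamma\,(b_k+\sum_jA_{kj})$ in the reference sensor,*
- *$-J\gamma A_{kj}/2$ in each sensor of a species $j\ne k$,*
- *$-J\gamma A_{kk}$ in the sensor of the other pair of species $k$.*

*In the starter, one more player chooses between two leaves. One of them pays $-J\beta$ to that player and $J\beta H'_k$ to each player of species $k$. The observer's payoffs are arbitrary. All other payoffs are zero.*

The dummy player always plays uniformly. The appendix verifies that in each round the four players of species $k$ stop in the chain with the same probability $q_k$. Put $x_k=1-q_k$ and $Y_k=-\log q_k$. Let $x_{\rm obs}^t$ be the probability that the observer continues, and let $X_t$ be the probability of reaching the hub.

The game has its own time scale, which begins at a round $t_0$. Set $S=1$ at the start of round $t_0$, and let each round $t\ge t_0$ occupy an interval of $S$ of length
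$$\varphi_t=\eta\gamma X_t .$$
*Internal time* is $\tau=\log S$. It ranges over an interval $[0,\tau_\infty)$, and we regard $q_k$ as a step function of $\tau$. Define moving averages by
$$
\frac{\mathrm d d_k}{\mathrm d\tau}=\frac{q_k}{x_k}-d_k,\qquad d_k(0)=\frac{q_k(0)}{x_k(0)},\qquad m_k=\frac{d_k}{1+d_k}.\tag{2}
$$

**Lemma 1.** *Given $b$, $A$ and computable numbers $H_k\ge0$, one can compute a chain game and a number $L_{\rm start}$ with the following property. For every $\eta\in(0,1]$ and all payoffs of the observer, there is $t_0\le\infty$ with $\eta\sum_{t<t_0}x_{\rm obs}^t\le L_{\rm start}$. If $t_0<\infty$, then $Y_k(0)=H_k+O(1)$, and for $\tau'\le\tau$,*
$$
Y_k(\tau)-Y_k(\tau')=\int_{\tau'}^{\tau}\Big(b_k+\sum_jA_{kj}m_j\Big)+O\big(1+\alpha_ke^{-\tau'/2}\big).\tag{3}
$$
*The implied constants are absolute.*

With $q_j$ in place of $m_j$ and no error term, (3) would be the general Lotka–Volterra equation. In particular, late movers in the chain respond to early movers. Because of the error and the averaging, we control the probabilities only up to constant factors.

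### 3.2 A Machine That Tolerates Constant Factors

A constant factor in $q_k$ is a bounded additive error in $Y_k$. We absorb such errors by storing data at a geometrically growing scale.

**Lemma 2.** *There is a square integer matrix $W$ with $\|W\|\ge2$ and a distinguished coordinate $\mathrm{halt}$ such that the following holds. Given a Turing machine $\mathcal M$ and positive integers $\kappa,E$, one can compute a nonnegative integer vector $\xi^0$ for which every sequence with*
$$\|\xi^{n+1}-(W\xi^n)_+\|\le\kappa\tag{4}$$
*behaves as follows. If $\mathcal M$ does not halt, then $(W\xi^n)_{\rm halt}\le-E$ for all $n$. If $\mathcal M$ halts, then $(W\xi^n)_{\rm halt}\ge E$ for all large $n$.*

We run this iteration in continuous time $T$. The state is $\Psi=(T,P,R)$. It contains three clock variables $P_r$ and three vector registers $R_r$, indexed modulo 3. For an integer $\lambda$, consider the following linear *forms* in $\Psi$:
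$$
\ell_r=P_r+(1+\lambda)P_{r+1}-T,\qquad
\ell^0_{r,j}=\ell_r+R_{r,j},\qquad
\ell^1_{r,j}=\ell_r+R_{r,j}-(WR_{r-1})_j .
$$
The three forms $\ell^1_{r,\rm halt}$ are called *flags*.

**Definition 4.** *A $c$-run is a solution, on a bounded or unbounded interval starting at $T=0$, of*
$$P_r'=\rho_r,\qquad R_{r,j}'=\rho^0_{r,j}+\rho^1_{r,j}-\rho_r,\tag{5}$$
*where each rate $\rho$ is a continuous function of time that satisfies, for the corresponding form $\ell$,*
$$c^{-1}e^{-\ell}\le\rho\le c\,e^{-\ell}.\tag{6}$$

**Lemma 3.** *Fix $c\ge2$ and $\lambda\ge4\|W\|^2$. There is a constant $B$ such that, given $\mathcal M$ and $E$, one can compute a rational initial state from which every $c$-run has the following properties.*

*(i) Every form stays at least $-B$, and $\rho_r\le c^2$.*

*(ii) If $\mathcal M$ does not halt, every flag stays at least $E-B$.*

*If the run is unbounded, it has two further properties.*

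*(iii) There are times $T_n$, with $T_0=0$, and positive numbers $M_n$ such that*
$$T_{n+1}-T_n=2M_n+O(1)\le3M_n,\qquad M_{n+1}=\lambda M_n+O(1)\ge2M_n.$$
*During phase $n$, meaning the interval $[T_n,T_{n+1}]$, we have $\rho_{n-1}\le1/12$ and*
$$P_n(T_n+s)-P_n(T_n)=\min(s,M_n)+O(1).$$

*(iv) If $\mathcal M$ halts, there are arbitrarily long intervals on which some flag is at most $B$.*

*Both $B$ and the implied constants depend only on $c$, $\lambda$ and $W$.*

### 3.3 Undecidability

We now place this machine in a chain game. There is one species for each form, and one additional *pulse* species $*$, which comes first in the chain. This fixes $K$ and hence the tree. The constants $c$ and $C_1$ below are absolute, so we may fix $\lambda\ge\max(4\|W\|^2,C_1)$ at the outset and take $B$ from Lemma 3.

**The machine species.** Number the forms $\ell_k$ and write (5) as $\Psi'=f_0+\sum_k\rho_kf_k$, with constant vectors $f_k$ and with $f_0$ the unit vector in the $T$ direction. Let $\Psi^0$ be the initial state from Lemma 3, for a value of $E$ chosen later. Set
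$$
b_k=\varepsilon\delta\,\ell_k(f_0),\qquad A_{kj}=\varepsilon\,\ell_k(f_j),\qquad A_{k*}=0,\qquad H_k=\ell_k(\Psi^0)+\log(1/\delta).
$$
The positive rationals $\delta,\varepsilon$ are chosen so that $c\delta e^{B+1}\le1/(8K)$ and $\alpha_k\le1/2$. Define
$$
\Psi(\tau)=\Psi^0+\varepsilon\delta\tau f_0+\varepsilon\sum_kf_k\int_0^\tau m_k .
$$
Then $T=\varepsilon\delta\tau$, and (5) holds with $\rho_k=m_k/\delta$. By Lemma 1, $Y_k=\ell_k(\Psi)+\log(1/\delta)+O(1)$. So for a sufficiently large absolute constant $c$,
$$c^{-1}\delta e^{-\ell_k}\le q_k\le c\,\delta e^{-\ell_k}.\tag{7}$$

Since $\alpha_k\le1/2$ and $0\le m_j\le 1$, the function $\ell_k(\Psi(\tau))$ is $\tfrac12$-Lipschitz. Also,
$$d_k(\tau)=e^{-\tau}d_k(0)+\int_0^\tau e^{-(\tau-s)}\frac{q_k(s)}{x_k(s)}\,\mathrm ds.$$
Thus, as long as $q_k\le1/2$, both $d_k$ and $m_k$ are within absolute constant factors of $\delta e^{-\ell_k}$. Enlarging $c$ gives (6).

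Until some form reaches $-B-1$, (7) gives $q_k\le1/(8K)$, so $\Psi$ is a $c$-run. By Lemma 3(i), no form ever reaches that level. Hence $\Psi$ is a $c$-run and $q_k\le1/(8K)$ on all of $[0,\tau_\infty)$.

**The pulse species.** To keep the Nash gap from vanishing, we need a signal with a small average and recurring large values. Set $b_*=-\Gamma$ and $A_{**}=\Gamma/\chi$. Set $A_{*k}=3\Gamma/\delta$ for the species of the form $\ell_0$, and set all other $A_{*k}$ to zero. The integrand in (3) for species $*$ is then
$$\Gamma\,(m_*/\chi+3\rho_0-1).\tag{8}$$

**Lemma 4.** *There is an absolute integer constant $C_1$ such that the following holds if $\Gamma\ge1$, $0<\chi\le1/(8KC_1\Gamma)$ and $H_*$ is sufficiently large, independently of $\mathcal M$ and $\eta$. At all times, $d_*\le C_1\chi$ and $q_*\le1/(8K)$. If $\tau_\infty=\infty$, then $q_*\ge\Gamma\chi/C_1$ at arbitrarily late times.*

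**Theorem 1.** *There is a fixed perfect information game tree, without chance moves and with at most two decision nodes per player, and an algorithm that converts any Turing machine $\mathcal M$ into rational payoffs in $[-1,1]$ on this tree, such that the following holds for EINR and for Hedge-CFR with every $\eta\in(0,1]$.*

*(a) If $\mathcal M$ halts, then $\sigma^t$ converges to a Nash equilibrium in which the first player ends the game immediately.*

*(b) If $\mathcal M$ does not halt, then $\sigma^t$ does not converge and $\limsup_t\mathrm{gap}(\sigma^t)>0$. The probability that the first player ends the game is always at most $8/9$ and tends to zero.*

*Proof.* Take $\Gamma=200C_1^2$, a rational $\chi$ and a number $H_*$ as in Lemma 4, and $\theta=100C_1\chi$. The peaks in Lemma 4 then have height at least $2\theta$. Choose a rational $\nu\ge4\theta ce^B/\delta$, and then $E$ with $3\nu c\delta e^{B-E}\le\theta/4$. None of these constants depends on $\mathcal M$. Given $\mathcal M$, Lemma 3 computes $\Psi^0$ and Lemma 1 computes the chain game.

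It remains to define the observer's payoffs. It receives $0$ if it stops. At every other leaf it receives $\omega\theta$, less two possible penalties:

- $\omega$ if the first player of species $*$ stops in the chain;
- $\omega\nu$ if the first player of a flag species stops in the chain.

Choose a positive rational $\omega$ with
$$\omega(\theta+1+\nu)(1+4L_{\rm start})\le1,\qquad 18C_1\chi\omega\le\gamma.\tag{9}$$

Let $G_t$ be the observer's expected payoff from continuing. Its log-odds of continuing are $y^t=\eta\sum_{s<t}G_s$. From round $t_0$ on, all $4K$ stopping probabilities are at most $1/(8K)$. So, given that the observer continues, every chain node and the hub are reached with probability at least $1/2$. By (7),
$$
\begin{aligned}
G_t&\ge\omega(3\theta/4-q_*^t)&&\text{if all flags are at least } E-B,\\
G_t&\le-\omega\theta&&\text{if some flag is at most $B$, or if } q_*^t\ge2\theta .
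\end{aligned}\tag{10}
$$

*Suppose that $\mathcal M$ does not halt.* If $t\le t_0$ and $y^s\ge-1$ for all $s<t$, then $x^s_{\rm obs}\ge1/4$ for these $s$. Hence $\eta t\le4L_{\rm start}$, and (9) gives $y^t\ge-1$. By induction, $t_0$ is finite and $y^t\ge-1$ for $t\le t_0$.

Now let $t>t_0$ and assume $y^s\ge-2$ for all $s<t$. Then $X_s\ge1/18$ for $t_0\le s<t$. By (2), the derivative of $Sd_*$ with respect to $S$ is at least $q_*$. With $S$ evaluated at the start of round $t$, Lemma 4 gives
$$
\eta\gamma\sum_{s=t_0}^{t-1}q_*^s\le18\,Sd_*\le18C_1\chi\big(1+\eta\gamma(t-t_0)\big).
$$
Combining this with Lemma 3(ii), (9) and (10) yields
$$y^t\ge-2+\eta\omega\theta(t-t_0)/2 .$$
By induction this holds for all $t\ge t_0$. Therefore $x^t_{\rm obs}\ge1/9$ always, $x^t_{\rm obs}\to1$, and $\tau_\infty=\infty$.

Lemma 4 now gives infinitely many rounds with $q_*^t\ge2\theta$. In each of them the observer gains at least $x^t_{\rm obs}\omega\theta$ by stopping. So $\limsup_t\mathrm{gap}(\sigma^t)\ge\omega\theta$. The time averages of $q_*^t$ are eventually below $\theta$, so $q_*^t$ does not converge. This proves (b).

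*Suppose that $\mathcal M$ halts.* Assume for a contradiction that $\sum_tx^t_{\rm obs}=\infty$. Then $t_0<\infty$ and $\tau_\infty=\infty$. By Lemma 3(iv) and (10), there are blocks of rounds $[t_1,t_2)$ on which $G_t\le-\omega\theta$ and for which $S(t_2)/S(t_1)$ is arbitrarily large.

The log-odds rise by at most $\eta$ per round, and $x_{\rm obs}\ge1/2$ whenever they are positive. Hence
$$y^{t_1}\le1+2\eta\sum_{t<t_1}x^t_{\rm obs}\le1+2L_{\rm start}+4S(t_1)/\gamma .$$
Within the block they fall by at least $\eta\omega\theta$ per round, and $x_{\rm obs}\le\min(1,e^y)$. Hence
$$
S(t_2)-S(t_1)\le\gamma\eta\sum_{t=t_1}^{t_2-1}x^t_{\rm obs}\le\gamma\Big(1+\frac{1+(y^{t_1})_+}{\omega\theta}\Big).
$$
Since $S(t_1)\ge1$, these two inequalities bound $S(t_2)/S(t_1)$ independently of the block. This is a contradiction.

So $\sum_tx^t_{\rm obs}<\infty$. Every other player then has summable counterfactual reach at its decision nodes, so its strategy converges. Thus $G_t$ converges. Its limit cannot be positive, because $x^t_{\rm obs}\to0$. In the limit profile, stopping is optimal for the observer and no other player affects the outcome. This proves (a). $\square$

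**Corollary 1.** *Fix the tree of Theorem 1 and a rational $\eta\in(0,1]$. Given rational payoffs, each of the following is undecidable: whether EINR converges, whether its Nash gap tends to zero, and whether play concentrates on a single leaf. Moreover, among instances where play does concentrate on a leaf, no computable function of the payoffs bounds the first round in which that leaf has probability at least $9/10$.*

*Proof.* All three properties hold in case (a) and fail in case (b). For the third, note that in case (b) the hub is reached with probability bounded away from zero, and play there is uniform. A computable time bound would decide halting: simulate that many rounds, with enough precision to distinguish $8/9$ from $9/10$. $\square$

## 4 CONDITIONS FOR CONVERGENCE

Theorem 1 rules out a decidable characterization of convergence. We now give two broad sufficient conditions. Chance moves are allowed in this section.

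### 4.1 Two Players

**Definition 5.** *A tie consists of a node $h$ of a player $i$, actions $a\ne b$, and expected payoff vectors $v,v'$ of pure profiles played from $ha$ and $hb$, with $v_i=v'_i$. It is one-sided if $v\ne v'$.*

Excluding one-sided ties is a version of the transference of decision-maker indifference of Marx and Swinkels [13]. Zero-sum and identical interest games have no one-sided ties. Almost every general-sum game has no ties at all.

**Theorem 2.** *In a two-player perfect information game without one-sided ties, $\mathrm{gap}(\sigma^t)\to0$ under EINR with any $\eta>0$, and under standard CFR. Under EINR, each player's total regret is bounded. If there are no ties and no chance moves, play concentrates on a single leaf.*

*Proof.* Let $N_i^t(h)=\sum_{s<t}\pi^s_{-i}(h)$. Let $F_i^t(h)$ be the largest cumulative counterfactual payoff of a pure strategy of $i$ below $h$. So $F_i^t$ takes maxima at nodes of $i$ and sums at other nodes. We use two properties of the algorithms at a node $h$ of player $i$.

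**(P1)** If $N_i^t(h)$ is bounded, then $\sigma^t(\cdot|h)$ converges.

**(P2)** Suppose $N_i^t(h)\to\infty$ and $F_i^t(hb)\le F_i^t(ha)-\epsilon N_i^t(h)$ for some $\epsilon>0$ and all large $t$. Then $\sigma^t(b|h)\le e^{-\epsilon'N_i^t(h)}$ for some $\epsilon'>0$ and all large $t$.

For EINR, both follow from (1), since $\log V_i^t=\eta F_i^t+O(1)$.

For standard CFR, let $r^t$ be the vector of cumulative regrets at $h$. Each increment is orthogonal to $r^t_+$. So $\|r_+^t\|_2$ is nondecreasing by convexity, and it is $O(\sqrt{N_i^t(h)})$ by the usual regret matching bound. If $r^t_+=0$, play at $h$ has always been uniform. The coordinates of $r^t$ then sum to zero, which forces $r^t=0$.

Under the hypothesis of (P1), $r^t$ converges. It is either always zero or has a limit with a positive coordinate, so (P1) follows. Next, the largest regret is always nonnegative. Induction up the tree therefore gives $C_i^t(h)=F_i^t(h)+O(\sqrt{N_i^t(h)})$ at every node. Under the hypothesis of (P2), the regret of $b$ is thus eventually negative, and $b$ then has probability zero.

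Call $h$ *live* if $N_1^t(h)$ and $N_2^t(h)$ both diverge. We show by induction that each live node has a payoff vector $v(h)$, attained from $h$ by a pure profile, such that for both players
$$
F_i^t(h)/N_i^t(h)\to v_i(h),\qquad \pi^t_{-i}(h)\big(\mathrm{BR}_i^t(h)-v_i(h)\big)\to0.\tag{11}
$$
This is immediate at leaves. At a live chance node all children are live, and we take the expectation of their vectors.

Let $h$ be a live node of $i$, and let $j$ be the opponent. If a child $ha$ is not live, then $N_j^t(ha)$ is bounded. By (P1), the strategy of $j$ converges below $ha$. Setting $v_i(ha)=\lim_t\mathrm{BR}_i^t(ha)$ then gives (11) for player $i$ at that child as well.

Call an action $a$ *good* if $ha$ is live and maximizes $v_i(ha)$ over all children. Every other action satisfies
$$
\pi^t_{-j}(ha)\to0,\qquad N_j^t(ha)=o(N_j^t(h)),\qquad\sum_t\pi^t(ha)<\infty.\tag{12}
$$
If $ha$ is not live, this follows from boundedness of $N_j^t(ha)$. Otherwise it follows from (P2), because $\sum_t\pi^t_{-i}(h)e^{-\epsilon'N_i^t(h)}<\infty$.

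Since $N_j^t(h)=\sum_aN_j^t(ha)$, some action is good. There are no one-sided ties, so all good actions have the same vector. Let this be $v(h)$. Taking maxima over the children proves (11) for $i$. Summing over the children and using (12) proves it for $j$.

The root is live. Let $\epsilon_t$ be the probability that play leaves the subtree generated by good actions and chance moves. By (12), $\sum_t\epsilon_t<\infty$. Good actions preserve $v$, and chance moves preserve it in expectation. Hence $U_i^t(\emptyset)=v_i(\emptyset)+O(\epsilon_t)$. Together with (11), this gives $\mathrm{gap}(\sigma^t)\to0$. Without ties the good action is unique, which proves the claim about a single leaf.

For the regret bound, let $l^t(s)$ be the payoff of a pure strategy $s$ of player $i$ in round $t$. The same argument gives $\mathbb E\,|l^t(s)-v_i(\emptyset)|\le2\epsilon_t$ when $s$ is drawn from Hedge. Therefore
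$$\log V_i^{t+1}(\emptyset)-\log V_i^t(\emptyset)=\log\mathbb E\,e^{\eta l^t(s)}\le\eta v_i(\emptyset)+O(\epsilon_t).$$
Summing gives $F_i^t(\emptyset)\le\sum_{s<t}U_i^s(\emptyset)+O(1)$. $\square$

In particular, Theorem 2 covers both algorithms in the tic-tac-toe experiment of [4].

### 4.2 Sampled Feedback

In *sampled EINR*, an action is drawn independently at every node in each round, according to $\sigma^t$ and the chance probabilities. The reach $\pi^t_{-i}(h)$ in (1) is replaced by the indicator that the draws of chance and of the other players lead to $h$.

**Theorem 3.** *Fix a perfect information tree with any number of players, its chance probabilities, and $\eta>0$. For Lebesgue almost every choice of payoffs, sampled EINR converges almost surely to a Nash equilibrium.*

*Proof.* A player's distribution at a node is determined by that player's payoffs and finitely many integer counts. Call a distribution *admissible* if it is pure or arises from some such counts. For fixed payoffs of the opponents of $i$, there are countably many admissible opponent profiles.

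Consider two pure strategies of $i$ that begin with different actions at a node $h$. Against any one admissible profile, they reach disjoint sets of leaves from $h$. Equality of their payoffs is therefore a nontrivial linear equation in $u_i$. By Fubini's theorem, for almost all payoffs none of these equations holds for any player.

Define $N_i^t$ and $F_i^t$ using the indicators. We show from the leaves upward that the distribution at each node $h$, say of player $i$, converges almost surely to an admissible limit. If $N_i^t(h)$ is bounded, the distribution is eventually constant. Otherwise, draws below $h$ are independent of draws above it within each round. The martingale strong law then shows that $F_i^t(ha)/N_i^t(h)$ tends to the best response value of $ha$ against the limit profile below $h$. These values are distinct, so the distribution converges to the unique best action.

If $h$ has positive counterfactual reach in the limit, then $N_i^t(h)\to\infty$ by the conditional Borel–Cantelli lemma. Each player thus chooses a best action at all such nodes, so the limit is a Nash equilibrium. $\square$

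## 5 CONCLUSION

Perfect information makes equilibria easy to compute and makes each round of MWU cheap. It does not make MWU predictable, because differences in counterfactual reach carry enough information down the tree to support universal computation.

Our construction uses many players and exact payoff symmetries. It simulates the machine very slowly, and the recurring Nash gap it produces is small and depends on the instance. It is a barrier to general convergence criteria and rates, while Theorems 2 and 3 identify large classes where learning behaves well.

Three questions remain. Is convergence already undecidable for two players with one-sided ties? Does Theorem 3 hold with exact feedback for three or more players? Does Theorem 1 extend to standard CFR, for which a different sensor would be needed?

## REFERENCES

[1] Gabriel P. Andrade, Rafael Frongillo, and Georgios Piliouras. 2022. No-regret learning in games is Turing complete. arXiv:2202.11871.

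[2] James P. Bailey and Georgios Piliouras. 2018. Multiplicative weights update in zero-sum games. In *ACM Conference on Economics and Computation*.

[3] Michael S. Branicky. 1995. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 138.

[4] Chirag Chhablani, Michael Sullins, and Ian A. Kash. 2023. Multiplicative weight updates for extensive form games. In *AAMAS 2023*.

[5] Ross Cressman and Karl H. Schlag. 1998. The dynamic (in)stability of backwards induction. *Journal of Economic Theory* 83.

[6] Gabriele Farina, Chung-Wei Lee, Haipeng Luo, and Christian Kroer. 2022. Kernelized multiplicative weights for 0/1-polyhedral games: Bridging the gap between learning in extensive-form and normal-form games. arXiv:2202.00237.

[7] David Gamarnik and Dmitriy Katz. 2010. Stability of Skorokhod problem is undecidable. arXiv:1007.1694.

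[8] Sergiu Hart. 2002. Evolutionary dynamics and backward induction. *Games and Economic Behavior* 41.

[9] Sergiu Hart and Andreu Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.

[10] Daisuke Hirota. 2026. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

[11] Philippe Jehiel and Dov Samet. 2005. Learning to play games in extensive form by valuation. *Journal of Economic Theory* 124.

[12] Chung-Wei Lee, Christian Kroer, and Haipeng Luo. 2021. Last-iterate convergence in extensive-form games. arXiv:2106.14326.

[13] Leslie M. Marx and Jeroen M. Swinkels. 1997. Order independence for iterated weak dominance. *Games and Economic Behavior* 18.

[14] Robert M. May and Warren J. Leonard. 1975. Nonlinear aspects of competition between three species. *SIAM Journal on Applied Mathematics* 29.

[15] Marvin Minsky. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

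[16] Gerasimos Palaiopanos, Ioannis Panageas, and Georgios Piliouras. 2017. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. In *Advances in Neural Information Processing Systems* 30.

[17] Hava T. Siegelmann and Eduardo D. Sontag. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50.

[18] Martin Zinkevich, Michael Johanson, Michael Bowling, and Carmelo Piccione. 2007. Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems* 20.

## A OMITTED PROOFS

### A.1 Proof of Lemma 1

Choose nonnegative rationals $H'_k$ with $|H'_k\log2-H_k|\le1$. Put $H=1+\max_kH'_k$ and $\alpha=1+\max_k\alpha_k$. Choose an integer $L\ge\log H$, and set
$$\beta=\frac1{JH^2},\qquad\gamma=\frac{\beta}{10J\alpha^2(L+1)}.$$
All payoffs in Definition 3 then lie in $[-1,1]$. Below, $\Delta$ denotes the change during one round.

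**The update equations.** Suppose that so far the four players of each species $k$ have used a common probability $x_k$ in the chain and a common probability $p_k$ of going in their sensors. Make the same assumption for the reference pair, with $x_{\rm ref}=1$. It holds in round $0$, when play is uniform.

The counterfactual reach of the hub for species $k$ is $X_t/x_k$. Put $w_k=\varphi_t/x_k\le\gamma$ and $Z_k=1/p_k-1$. For both members of a sensor, (1) gives
$$Z_k^{t+1}=Z_k^t\,e^{w_kp_k},\qquad Z_k^0=1.\tag{13}$$
A player's own sensor contributes the factor $(1+1/Z_k)/2$ to that player's value $V$ at the hub, whether the player moves first or second there. Let $o_k$ be the logarithm of this factor.

Put $L_t=\eta\beta\sum_{s<t}X_s$. The starter chooses its costly leaf with probability $1/(1+e^{L_t})$. Define
$$Q_t=\sum_{s<t}\frac{L_{s+1}-L_s}{1+e^{L_s}},\qquad g_k=b_kp_{\rm ref}+\sum_jA_{kj}(p_{\rm ref}-p_j).$$
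For all four players, the log-odds $y_k=\log(x_k/q_k)$ satisfy
$$\Delta y_k=\frac{\varphi_tg_k+H'_k\,\Delta Q}{x_k}+\Delta o_k.\tag{14}$$
So the symmetry persists.

Using $u\le e^u-1\le u+u^2$ on $[0,1]$ in (13), we obtain
$$w_k/2\le w_k(1-p_k)\le\Delta Z_k\le w_k.\tag{15}$$
Under Hedge-CFR the only change is that $\Delta o_k=-w_kp_k^2$. In both cases $|\Delta o_k|\le w_k$ and $\sum_t|\Delta o_k|=O(1)$. For Hedge-CFR, the latter bound follows from (15).

Since $Y_k=\log(1+e^{y_k})$, we have
$$0\le\Delta Y_k-x_k\Delta y_k\le(\Delta y_k)^2/8.\tag{16}$$
Also $X_t\le x_k^2$. Hence $(\varphi_tg_k/x_k)^2\le\gamma\varphi_tg_k^2$ and $(H'_k\Delta Q/x_k)^2\le H^2\beta\,\Delta Q\le\Delta Q$.

The sum $Q_t$ is a left Riemann sum, with mesh at most $\beta$, of the decreasing function $1/(1+e^u)$. Therefore $\log2-e^{-L_t}\le Q_t\le\log2+\beta$. Summing (14) and (16) gives
$$Y_k^t=\sum_{s<t}\varphi_sg_k^s+H'_kQ_t+O\Big(1+\gamma\sum_{s<t}\varphi_s(g_k^s)^2\Big).\tag{17}$$

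**Before $t_0$.** Let $t_0$ be the first round with $L_t\ge L$. Then
$$\sum_{t<t_0}\varphi_t\le\gamma(L+1)/\beta\le1/(10\alpha^2).$$
Since $|g_k|\le\alpha_k$, the lower bound in (16) gives $Y_k^t\ge\log2-1/10$ for $t\le t_0$. So $x_k^t\ge1/3$ in these rounds. Thus $X_t\ge3^{-4K}x^t_{\rm obs}$, and we may take $L_{\rm start}=3^{4K}(L+1)/\beta$.

Suppose $t_0$ is finite. Then $H'_kQ_t=H_k+O(1)$ for all $t\ge t_0$. So (17) gives $Y_k=H_k+O(1)$ in round $t_0$. Moreover, $1\le Z_k^{t_0}\le2$ by (15).

**After $t_0$.** Put $S_k=S(1+d_k)$ and $S_{\rm ref}=S$. By (2), $S_k$ starts in $[1,3]$ and increases by exactly $w_k$ in each round. By (13), $\sum_{s<t}w_k^sp_k^s=\log Z_k^t$. At the start of each round, (15) therefore gives
$$1+Z_k\ge S_k/2,\qquad|1+Z_k-S_k|\le3+\log(1+S_k).$$
Since $S_k\ge S$, it follows that $p_k=1/S_k+O(S^{-3/2})$ throughout the round. The same holds for the reference pair. As $1/S-1/S_j=m_j/S$, we get
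$$g_k=\frac1S\Big(b_k+\sum_jA_{kj}m_j\Big)+O\big(\alpha_kS^{-3/2}\big).$$

In particular, the error term in (17) is $O(1+\gamma\alpha^2)=O(1)$. Now integrate the last display with respect to $S$, using $\mathrm d\tau=\mathrm dS/S$. Its error integrates to $O(\alpha_ke^{-\tau'/2})$. The incomplete rounds at the two ends contribute $O(\gamma\alpha)=O(1)$. This proves (3). $\square$

### A.2 Proof of Lemma 2

We use Minsky's theorem [15]. There is a fixed counter machine, and a computable map from Turing machines $\mathcal M$ to its initial configurations, such that the counter machine reaches its halting state exactly when $\mathcal M$ halts. We may assume that each state $i$ tests one counter $j(i)$ for zero. According to the result, it moves to a new state and changes each counter by at most one, keeping it nonnegative. The halting state loops forever.

Encode a configuration as a vector $(e,(s_i),(c_j))$, where $e=1$, the $s_i$ indicate the state, and the $c_j$ are the counters. On arbitrary real vectors define
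$$
\mathrm{sat}(u)=(3u-e)_+-(3u-2e)_+,\qquad a_i=\mathrm{sat}(s_i-c_{j(i)}),\qquad a'_i=\mathrm{sat}(s_i)-a_i.
$$
On a configuration, $a_i$ and $a'_i$ indicate the zero and nonzero transitions from state $i$.

Define a map $\Phi$ as follows. It sends $e$ to $e_+$. Each new state coordinate is the sum of the indicators of the transitions entering that state. Each new counter is $(c_j)_+$ plus the counter changes weighted by these indicators. Then $\Phi(\zeta)=W_2(W_1\zeta)_+$ for integer matrices $W_1,W_2$. Add to $W_1$ a row, named $\mathrm{halt}$, that computes $2s_{\rm halt}-e$, and add a corresponding zero column to $W_2$. Put $W=2W_1W_2$. This is a nonzero matrix with even entries.

Let $\bar\zeta^n$ be the true configuration after $n$ steps. If $\zeta$ has $e=1$ and $\|\zeta-\bar\zeta^n\|\le1/6$, every value of $\mathrm{sat}$ is exactly correct. Hence
$$\|\Phi(\zeta)-\bar\zeta^{n+1}\|\le\|\zeta-\bar\zeta^n\|.\tag{18}$$

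Put $\kappa'=2\|W_2\|\kappa$. For an integer $e_0\ge\max(E,2\kappa')$, let $\zeta^0=e_0\bar\zeta^0$ and $\xi^0=(W_1\zeta^0)_+$. Given a sequence satisfying (4), put $\zeta^{n+1}=2W_2\xi^n$. Then
$$W\xi^n=W_1\zeta^{n+1},\qquad\|\zeta^{n+1}-2\Phi(\zeta^n)\|\le\kappa'.$$
The first coordinate $e_n$ of $\zeta^n$ therefore satisfies $e_n\ge(3/2)^ne_0$.

Let $\epsilon_n=\|\zeta^n/e_n-\bar\zeta^n\|$, so that $\epsilon_0=0$. While $\epsilon_n\le1/6$, positive homogeneity of $\Phi$ and (18) give
$$
\epsilon_{n+1}\le\epsilon_n+\frac{\kappa'\big(1+\|\Phi(\zeta^n/e_n)\|\big)}{e_{n+1}}\le\epsilon_n+\frac{\kappa'(\|\bar\zeta^0\|+n+3)}{(3/2)^{n+1}e_0}.
$$
We can compute $e_0$ so that these increments sum to at most $1/6$. Then $(W\xi^n)_{\rm halt}/e_{n+1}$ is within $1/3$ of $1$ if the machine has halted after $n+1$ steps, and within $1/3$ of $-1$ otherwise. Since $2e_{n+1}/3\ge E$, the lemma follows. $\square$

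### A.3 Proof of Lemma 3

Put $\mu=1/(100\|W\|^3)$. Take $\xi^0$ from Lemma 2, for the constant $\kappa$ determined below. Start with
$$(\ell_0,\ell_1,\ell_2)=(0,M_0,M_0),\qquad R_0=(W\xi^0)_+,\qquad R_1=0,\qquad R_2=\xi^0.$$
The first condition determines $P$, since its determinant is $1+(1+\lambda)^3$. Choose an integer $M_0\ge\max(3E,\|W\|\|\xi^0\|/\mu)$ that also exceeds a sufficiently large constant depending only on $c,\lambda,W$. All estimates below proceed forward in time, so they apply to a bounded run for as long as it lasts.

**Bounds valid at all times.** We have $\ell_r'\ge c^{-1}e^{-\ell_r}-1$. Hence $\ell_r\ge-\log c$ and $\rho_r\le c^2$. Equations (5) and (6) also give
$$
\big(e^{R_{r,j}}\big)'=\rho_r\Big(\vartheta\,\big(1+e^{(WR_{r-1})_j}\big)-e^{R_{r,j}}\Big),\qquad c^{-2}\le\vartheta\le c^2,\tag{19}
$$
where $\vartheta$ may vary with $r$, $j$ and time, and
$$(\ell^1_{r,j})'\ge c^{-1}e^{-\ell^1_{r,j}}-1-\|W\|\,\|R'_{r-1}\|.\tag{20}$$

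By (19), on any interval $e^{R_{r,j}}$ is a weighted average of its initial value and the values of $\vartheta(1+e^{(WR_{r-1})_j})$. The initial value has weight $e^{-\Delta P_r}$, where $\Delta P_r$ is the increase in $P_r$. In particular, $R_{r,j}\ge-2\log c$ and $\ell^0_{r,j}\ge-3\log c$.

**Induction hypothesis.** At time $T_n$, for a constant $B_0$ depending only on $c$,
$$
\ell_{n+1}=\ell_{n+2}=M_n,\qquad|\ell_n|\le B_0,\qquad\max_r\|R_r\|\le\mu M_n,\qquad\min_j\ell^1_{n,j}\ge-\log3c.\tag{21}
$$
This holds for $n=0$. Assume it for $n$, and write $M=M_n$, $s=T-T_n$ and $\xi^n=R_{n-1}(T_n)$.

**The clock.** Let $D_0,D_1,D_2$ be the increases in $P_n,P_{n+1},P_{n+2}$ since $T_n$. Then
$$
\begin{aligned}
\ell_n&=\ell_n(T_n)+D_0+(1+\lambda)D_1-s,\\
\ell_{n+1}&=M+D_1+(1+\lambda)D_2-s,\\
\ell_{n+2}&=M+D_2+(1+\lambda)D_0-s.
\end{aligned}
$$
Work on the largest initial part of $[0,3M]$ on which $\ell_{n+2}\ge M/2$. There $D_2\le3cMe^{-M/2}\le1/(1+\lambda)$. So $(e^{D_1})'$ lies between $e^{s-M-1}/c$ and $ce^{s-M}$. Integrating gives $D_1=(s-M)_++O(1)$, with an error depending only on $c$. Let $B_0$ exceed this error by one.

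Next, $(e^{D_0})'=\exp(s-(1+\lambda)(s-M)_++O(1))$. Integrating gives $D_0=\min(s,M)+O(1)$. Therefore
$$
\begin{aligned}
\ell_n&=\lambda(s-M)_++O(1),\\
|\ell_{n+1}-(M-s)_+|&\le B_0,\\
\ell_{n+2}&=M+(1+\lambda)\min(s,M)-s+O(1).
\end{aligned}\tag{22}
$$
The last expression is at least $M-O(1)$. So these estimates hold on all of $[0,3M]$.

Let $T_{n+1}$ be the first time after $T_n$ at which $\ell_n=\ell_{n+2}$, and let $M_{n+1}$ be their common value. By (22), this occurs at $s=2M+O(1)$, and $M_{n+1}=\lambda M+O(1)$. This proves (iii) and the first two conditions of (21) for $n+1$.

**Register $n-1$ holds its value.** As long as $\|R_{n-1}-\xi^n\|\le1$, two applications of (19) give
$$\|R_n\|\le2\|W\|\mu M,\qquad\|R_{n+1}\|\le3\|W\|^2\mu M.$$
So $\|WR_r\|\le M/30$ for every $r$. By (22), all forms with index $n-1$ are then at least $M/2$, and $\|R'_{n-1}\|\le2ce^{-M/2}$. Over the whole phase, this allows a movement of less than one. Hence all these bounds hold throughout the phase. Since $\lambda\ge4\|W\|^2$, the third condition of (21) holds for $n+1$.

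**Register $n$ receives the next value.** For $s\ge M/2$, the initial value of $e^{R_{n,j}}$ has weight at most $e^{-M/2+O(1)}$ in (19), and that value is at most $e^{\mu M}$. Hence
$$\|R_n-(W\xi^n)_+\|\le\kappa\qquad\text{for }s\ge M/2,\tag{23}$$
with an integer $\kappa$ depending only on $c$ and $W$. In particular, $\xi^{n+1}=R_n(T_{n+1})$ satisfies (4).

**The forms stay bounded below.** Since $\|W\|\|R'_{n-1}\|\le1$, (20) keeps $\ell^1_{n,j}\ge-\log3c$. All rates with index $n$ are thus $O(1)$, and so $\|R_n'\|=O(1)$. The forms $\ell^1_{n+1,j}$ start above $M/2$, and (20) keeps them above a constant $-B$. This proves (i).

For $s\ge3M/2$, (22) shows that all forms with index $n$ exceed $M/2$. Then $\|W\|\|R'_n\|\le1$. By (20), $\ell^1_{n+1,j}$ increases at rate at least one whenever it is below $-\log3c$. It is therefore at least $-\log3c$ at $T_{n+1}$. This completes the induction.

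**The flags.** Suppose that $\mathcal M$ does not halt. During phase $n$, the flag with index $n-1$ is at least $M/2$. The flag with index $n$ is at least $E-O(1)$, by Lemma 2 and $\|R_{n-1}-\xi^n\|\le1$.

The flag with index $n+1$ is at least $M/3$ for $s\le M/2$. For larger $s$, (23) shows that the current value of $R_n$ is a permitted next term in (4). So Lemma 2 bounds this flag below by $E-O(1)$ as well. Since $M\ge3E$, this proves (ii), after enlarging $B$.

Suppose that $\mathcal M$ halts. Then $(W\xi^n)_{\rm halt}>0$ for all large $n$. For $M/2\le s\le M$, (22) and (23) give $\ell^1_{n,\rm halt}=O(1)$. Since $M_n\to\infty$, this proves (iv), again after enlarging $B$. $\square$

### A.4 Proof of Lemma 4

We omit the subscript $*$. The letter $C$ denotes absolute constants, and $C_1$ is taken sufficiently large in terms of them.

Choose $\tau_1$ with $\alpha_*e^{-\tau_1/2}\le1$. On intervals that start after $\tau_1$, the error in (3) is bounded by an absolute constant. The integrand (8) is always at least $-\Gamma$. So we can choose $H_*$ such that $q\le\chi/2$, and hence $d\le\chi$, up to time $\tau_1+1$.

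**Upper bounds.** Let $\tau\ge\tau_1+1$. By (3), $q(s)\ge q(\tau)/C$ for $s\in[\tau-1/\Gamma,\tau]$. Then (2) gives
$$q(\tau)\le C\Gamma d(\tau).\tag{24}$$

Suppose that $d(\tau')=4\chi$ and that $d\ge4\chi$ on $[\tau',\tau]$. On this interval $m\ge2\chi$, so (8) is at least $\Gamma$. By (3) and (24),
$$q(s)\le C\Gamma\chi\,e^{-\Gamma(s-\tau')}\le1/2\qquad\text{for }s\in[\tau',\tau].$$
Hence $d(\tau)\le4\chi+2\int_{\tau'}^\tau q\le C\chi$. It follows that $d\le C\chi$ and $q\le C\Gamma\chi\le1/(8K)$ at all times.

**Peaks.** Suppose $\tau_\infty=\infty$. Put $\Gamma'=\Gamma/(\varepsilon\delta)$, which expresses the rate $\Gamma$ in the time $T$. Let $n$ be a large multiple of 3.

By (3) and Lemma 3(iii), at time $T_n+s$ with $M_n\le s\le T_{n+1}-T_n$,
$$Y\ge\Gamma'\big(3M_n-s-O(1)\big)-C\ge\Gamma'\big(M_n-O(1)\big)-C.$$
So $q$ is uniformly small on a long final part of phase $n$. For large $n$, this gives $d\le\chi/8$ at time $T_{n+1}$.

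The integrand (8) is always at most $C\Gamma$, because $m\le C\chi$ and $\rho_0\le c^2$. Also $T_{n+1}\le6M_n$. Thus at time $T_{n+1}$,
$$Y\le H_*+O(1+\alpha_*)+6C\Gamma'M_n.$$
Phase $n+1$ has length at least $\lambda M_n$, and $\rho_0\le1/12$ throughout it. While $m\le\chi/4$ in this phase, (8) is at most $-\Gamma/2$. If $m\le\chi/4$ held for the whole phase, then $Y$ would become negative for large $n$, since $\lambda\ge C_1>12C$. This is impossible.

Let $\tau$ be the first internal time in phase $n+1$ at which $m=\chi/4$. For earlier times $s$ in the phase, (3) gives $q(s)\le Cq(\tau)e^{-\Gamma(\tau-s)/2}$. By (2),
$$\chi/4\le d(\tau)\le\chi/8+Cq(\tau)/\Gamma.$$
Hence $q(\tau)\ge\Gamma\chi/C_1$. This happens for every large multiple $n$ of 3. $\square$
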